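# Slow replay and the convergence of weights in quasi-periodic environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a quasi-periodic environment, as defined by Bellettini, Betti and Gori, the pattern seen at time $t$ returns, up to an error $O(t^{-p})$, after a pseudo-period $\tau(t)$ that increases with time. How fast may it increase before learning stops? We answer this question for dissipative on-line least squares with realizable targets and possibly infinitely many weights. For concave $\tau$, the weights always converge in norm if and only if
$$\int^\infty\frac{dt}{\tau(t)^2}=\infty\qquad\text{and}\qquad\int^\infty\frac{t^{2-2p}}{\tau(t)^2}\,dt<\infty .$$
Thus every kernel machine tolerates return times of order $\sqrt t$, with no compactness or excitation hypothesis. Without concavity the threshold becomes logarithmic: for $p>3/2$, a bound $\tau\le g$ guarantees convergence if and only if $\int^\infty dt/(t\,g(t))=\infty$. The failure occurs for a smooth kernel on the circle, under exact replay with $\tau'\to0$.

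## 1 Introduction

Bellettini, Betti and Gori [1] replace the statistical assumptions of on-line learning by a recurrence property of the input, which they call quasi-periodicity. Assuming that the Hessian of the loss is positive and that the order of recurrence is $p>3/2$, they argue that the environmental energy is bounded, and infer that the weights converge. Their definition has an unusual feature: the return map $\gamma(t)=t+\tau(t)$ satisfies $\gamma'>1$. The environment therefore shows the same patterns in the same order, but more slowly at each passage. We ask how much slowing a learner can bear. The question matters when there are more weights than outputs, since the Hessian is then singular and no single pattern determines the weights.

In finite dimension, conditions of this kind are familiar. Tseng [2] proved the convergence of successive projections over cycles of lengths $\tau_n$ with $\sum1/\tau_n=\infty$, and Barabanov and Ortega [3] gave necessary conditions and sufficient conditions for the gradient estimator without persistent excitation.

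Norm convergence in infinite dimension is known under much stronger hypotheses. For kernel estimators, Guo, Paruchuri and Kurdila [4] require a coercivity bound over windows of fixed length. For products of finitely many orthogonal projections, Sakai [5] requires bounded return times. Melo, da Cruz Neto and de Brito [6] use complete sweeps of a fixed length that start at times $r_k$ with $\sum1/r_k=\infty$ (see [7] for this formulation). Some restriction is needed, by the examples of Paszkiewicz [8] and of Kopecká and Müller [9].

We show that the structure introduced in [1] allows polynomially growing return times in every Hilbert space, provided $\tau$ is concave. Theorem 2 gives the exact condition on the pair $(\tau,p)$. For $\tau(t)=(1+t)^a$ with $0\le a\le1$, it reads
$$a\le\tfrac12,\qquad p>\tfrac32-a .$$
In finite dimension, concavity plays no part in the tolerance of $\sqrt t$. Theorem 3 shows that in infinite dimension it is decisive, and gives the exact threshold when it is dropped. In particular, there is a loop of patterns that a kernel machine learns under exact replay with $\tau(t)=\sqrt{1+t}$, but fails to learn under an exact replay with $\tau(t)=O((\log t)^{1.01})$.

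Section 2 fixes the model, and Section 3 reduces the dynamics to a question about paths of finite cost. Section 4 contains the two main theorems and Section 5 the conclusions. The technical lemmas are in the appendices.

## 2 Dissipative laws of learning in feature space

Let $\mathcal H$ and $\mathcal Y$ be real Hilbert spaces of weights and outputs, and let $\mathscr X\subset\mathbb R^d$. An *agent* predicts $\Phi(x)w$, where $\Phi$ is a Lipschitz map from $\mathscr X$ to the bounded operators $\mathcal H\to\mathcal Y$, normalized by $\|\Phi(x)\|\le1$. A kernel machine is the case $\Phi(x)w=\langle\phi(x),w\rangle$. An *environment* is a continuous map $x:[0,\infty)\to\mathscr X$.

The targets are realizable, that is, equal to $\Phi(x)w_*$ for some $w_*$. After moving the origin to $w_*$, the potential is
$$V(t,w)=\tfrac12\|A(t)w\|^2,\qquad A(t):=\Phi(x(t)),$$
and the learning law of [1] becomes
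$$m\ddot w+\theta\dot w+A(t)^*A(t)w=0. \tag{1}$$
Throughout, $m\ge0$ and $\theta>\sqrt m$ are fixed. The case $m=0$ is on-line gradient flow.

This is the damping condition of Attouch and Maingé [10], and its constant cannot be lowered here. Indeed, take $A(t)w=w_1\cos\omega t+w_2\sin\omega t$. In the rotating frame, (1) has constant coefficients, and its characteristic polynomial takes the value $\omega^2(\theta^2-m+m^2\omega^2)$ at the origin. If $\theta^2<m$ and $\omega>0$ is small, there is a positive root.

We say that the agent **learns** if every solution of (1) converges in norm to some $\bar w$ with $V(t,\bar w)\to0$. Thus the weights settle, and their limit generalizes to the future of the stream. Below, $C$ denotes constants that do not depend on time or on the running indices.

## 3 Energy balance and admissible paths

The internal energy is $U=\frac12\|Aw\|^2+\frac m2\|\dot w\|^2$. When $A$ is $C^1$, multiplying (1) by $\dot w$ gives the balance of [1] for the environmental energy:
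$$E(T):=\int_0^T\partial_tV\,dt=\theta\int_0^T\|\dot w\|^2dt+U(T)-U(0).$$

Call a locally absolutely continuous path $z$ in $\mathcal H$ *admissible* if $\dot z=A^*r$ for some control $r$ such that the *cost*
$$\int_0^\infty\big(\|r\|^2+\|Az\|^2\big)\,dt$$
is finite. Admissible paths form a vector space. Since $\frac d{dt}\|z\|^2=2\langle r,Az\rangle$, the norm of an admissible path converges.

**Theorem 1.**

*i. If $w$ solves (1), then $z=w+(m/\theta)\dot w$ is admissible and $z-w\to0$. Moreover $\int_0^\infty U\,dt<\infty$, and $E$ is bounded when $A$ is $C^1$.*

*ii. If $\zeta$ is admissible and $\eta>0$, some solution of (1) satisfies $\|w(t)-\zeta(t)\|\le\eta$ for all large $t$.*

**Proof.** Let $w$ be a solution and let $\zeta$ be admissible with control $r$. Put
$$L=\tfrac12\|\theta(w-\zeta)+m\dot w\|^2+\tfrac12\|m\dot w\|^2 .$$
By (1),
$$\dot L=-2\theta U-2m\langle Aw,A\dot w\rangle+\theta\langle Aw,A\zeta\rangle-\theta\langle r,\theta Aw-\theta A\zeta+mA\dot w\rangle .$$
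The second term is at most $2\sqrt m\,U$. Young's inequality for the last two terms gives
$$\dot L\le-(\theta-\sqrt m)\,U+C\big(\|r\|^2+\|A\zeta\|^2\big). \tag{2}$$

For i, take $\zeta=0$ and $r=0$. Then $L$ is bounded and $U$ is bounded and integrable. Hence $Aw$ and $\dot w$ are in $L^2$ (use (1) if $m=0$), and $E$ is bounded. Also $\dot z=-A^*Aw/\theta$ and $Az\in L^2$, so $z$ is admissible. If $m>0$, then $\ddot w\in L^2$ by (1), and so $\dot w\to0$.

For ii, take the solution on $[0,\infty)$ with $w(T)=\zeta(T)$ and $m\dot w(T)=0$. Then $L(T)=0$, and for $t\ge T$ inequality (2) gives
$$\theta^2\|w(t)-\zeta(t)\|^2\le4L(t)\le C\int_T^\infty\big(\|r\|^2+\|A\zeta\|^2\big).$$
It remains to choose $T$ large. $\square$

Applying ii to a path that is not Cauchy, we obtain the following.

**Corollary 1.** *All solutions of (1) converge in norm if and only if all admissible paths do.*

Convergence therefore does not depend on the particular $m$ and $\theta$. Nor can it be read from the environmental energy, which is bounded in all the divergent examples below.

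## 4 Slowing quasi-periodic environments

**Definition 1.** A *pseudo-period* is a $C^1$ function $\tau:[0,\infty)\to(0,\infty)$ with $\tau'\ge0$. Put $\gamma(t)=t+\tau(t)$. An environment is *quasi-periodic of order $p>0$* with pseudo-period $\tau$ if, for some $\epsilon\ge0$,
$$\|x(t)-x(\gamma(t))\|\le\epsilon\,(1+t)^{-p}\qquad\text{for all }t\ge0 .$$
It is an *exact replay* if $\epsilon=0$ can be taken.

This is the definition of [1] for $C^1$ pseudo-periods, except that we allow $\tau'$ to vanish.

Write $\gamma^h$ for the $h$-th iterate of $\gamma$, and let
$$t_n=\gamma^n(0),\qquad I_n=[t_n,t_{n+1}],\qquad\tau_n=\tau(t_n)=|I_n| .$$
We call $I_n$ the $n$-th *cycle*. The lengths $\tau_n$ are nondecreasing, and $\sum1/\tau_n\ge\int_0^\infty dt/\tau^2$. Since $\gamma'\ge1$,
$$\int_{I_n}\varphi\circ\gamma^h\le\int_{I_{n+h}}\varphi\qquad\text{for every }\varphi\ge0. \tag{3}$$

The order $p$ will enter only through the following bound on the novelty still to come:

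**(N)** There is a nonincreasing $\Delta\in L^2(0,\infty)$ with $\|A(t)-A(\gamma^h(t))\|\le\Delta(t)$ for all $t$ and $h$.

Since $\Phi$ is Lipschitz, a candidate is
$$\Delta(t)=C\sum_{k\ge0}(1+\gamma^k(t))^{-p}. \tag{4}$$
Since $\gamma^k(t)\ge t+k\tau(0)$, this function is in $L^2$ whenever $p>3/2$.

Assume (N), and let $z$ be admissible with control $r$. Set
$$\nu(t)=\|r(t)\|+\|A(t)z(t)\|+\Delta(t)\sup_s\|z(s)\|,\qquad d_n^2=\int_{I_n}\nu^2 .$$
Then $\sum d_n^2<\infty$. With $R=\lim\|z(t)\|$, we have
$$\big|\,\|z(t)\|^2-R^2\big|\le\int_t^\infty\nu^2,\qquad\operatorname{diam}z(I_n)\le\sqrt{\tau_n}\,d_n. \tag{5}$$

Any limit of $z$ generalizes. To see this, note that by (N) the functions $A\circ\gamma^n$ converge uniformly to a continuous $A_\infty$, with $A_\infty\circ\gamma=A_\infty$ and $\|A-A_\infty\|\le\Delta$. Suppose that $\sup_{I_n}\|z-\bar w\|\to0$ along a subsequence. By (3),
$$\int_{I_0}\|A(\gamma^n(s))\,z(\gamma^n(s))\|^2ds\le d_n^2\to0 .$$
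Hence $A_\infty\bar w=0$, and so
$$\|A(t)\bar w\|\le\Delta(t)\,\|\bar w\|. \tag{6}$$
Under (N), the agent therefore learns as soon as all admissible paths converge.

If $\dim\mathcal H<\infty$, the Cauchy–Schwarz argument of [2] now applies. When $\int dt/\tau^2=\infty$, we have $\liminf\tau_nd_n^2=0$, so (5) and compactness provide such a $\bar w$. By (6) the path $z-\bar w$ is admissible. Its norm thus converges, necessarily to zero. The next theorem reaches the same conclusion without compactness.

**Theorem 2.** *Let $\tau$ be a concave pseudo-period and let $p>0$. Every agent learns in every environment of order $p$ with pseudo-period $\tau$ if and only if*
$$\int_0^\infty\frac{dt}{\tau(t)^2}=\infty\qquad\text{and}\qquad\int_0^\infty\frac{(1+t)^{2-2p}}{\tau(t)^2}\,dt<\infty. \tag{7}$$
*If (7) fails, there is a divergent solution with two weights, one output and bounded $\dot x$.*

**Proof.** *Sufficiency.* By Lemma 1, (N) holds. Let $z$ be admissible. As in the ergodic theory of odd contractions [11], we study the correlations
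$$G_h(t)=\langle z(t),z(\gamma^h(t))\rangle,\qquad h\ge1 .$$
The slowing prevents an estimate that is uniform in $h$, so we shall select suitable lags.

For $t'=\gamma^h(t)$, condition (N) gives
$$\|A(t)z(t')\|\le\nu(t)+\nu(t'),\qquad\|A(t')z(t)\|\le\nu(t).$$
Moreover,
$$G_h'(t)=\langle r(t),A(t)z(t')\rangle+(\gamma^h)'(t)\,\langle r(t'),A(t')z(t)\rangle .$$
Hence $|G_h'(t)|\le\nu(t)^2+2(\gamma^h)'(t)\,\nu(t)\nu(t')$. By Lemma 1, $(\gamma^h)'\le\Lambda\tau_{n+h}/\tau_n$ on $I_n$, where $\Lambda=\gamma'(0)$. The Cauchy–Schwarz inequality and a change of variables on each cycle yield
$$\int_t^\infty|G_h'|\le\int_t^\infty\nu^2+2\sqrt\Lambda\,F(h),\qquad F(h):=\sum_{n\ge0}\sqrt{\frac{\tau_{n+h}}{\tau_n}}\;d_nd_{n+h}. \tag{8}$$

Fix $h$. Since $\tau_{n+h}\le\Lambda^h\tau_n$, the sum $F(h)$ is finite, so $G_h$ has a limit. Consequently $\|z(t)-z(\gamma^h(t))\|$ has a limit. By (5),
$$\sum_n\frac{\|z(t_{n+h})-z(t_n)\|^2}{\tau_{n+h}}\le h^2\sum_nd_n^2<\infty .$$
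Since $\sum1/\tau_n=\infty$, we conclude that
$$\lim_{t\to\infty}\|z(t)-z(\gamma^h(t))\|=0,\qquad\lim_{t\to\infty}G_h(t)=R^2. \tag{9}$$
Put $\eta(t)=2\big(\int_t^\infty\nu^2\big)^{1/2}$. Together, (5), (8) and (9) give
$$\|z(t)-z(\gamma^h(t))\|^2\le\eta(t)^2+4\sqrt\Lambda\,F(h). \tag{10}$$

By Lemma 2 there are lags $h_l\to\infty$ with $F(h_l)\to0$. Fix $t$ and $k$, let $t'=\gamma^k(t)$, and pass from $z(t)$ to $z(t')$ through $z(\gamma^{h_l}(t))$ and $z(\gamma^{h_l}(t'))$. The first and last increments are bounded by (10). The middle one tends to zero as $l\to\infty$, by (9) with lag $k$. Therefore
$$\|z(t)-z(\gamma^k(t))\|\le2\eta(t)\qquad\text{for all }t\text{ and }k .$$
Thus $z(\gamma^k(t))$ is Cauchy in $k$, and its limit $\bar z(t)$ lies within $2\eta(t)$ of $z(t)$. Each orbit of $\gamma$ meets every sufficiently late cycle, and $\liminf\operatorname{diam}z(I_n)=0$ by (5). Hence $\bar z(t)$ does not depend on $t$, and $z$ converges.

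*Necessity.* Let $\mathscr X$ be the unit disc and let $\Phi(x)w=x\cdot w$. For $C^1$ functions $0<a\le1$ and $\vartheta$, put
$$x=a\,(\cos\vartheta,\sin\vartheta),\qquad\zeta=(-\sin\vartheta,\cos\vartheta).$$
Then $A\zeta=0$ and $\dot\zeta=-(\dot\vartheta/a)\,x$. By Corollary 1, it suffices to arrange that $\vartheta\to\infty$ and $\dot\vartheta/a\in L^2$.

Suppose first that $\int dt/\tau^2<\infty$. Take $a=1$. Let $\vartheta$ rise smoothly from $0$ to $2\pi$ on $I_0$ and be constant near the endpoints, and extend it by $\vartheta\circ\gamma=\vartheta+2\pi$. This is an exact replay. Lemma 1 gives $|\dot\vartheta|\le C/\tau$, which is in $L^2$.

Otherwise both integrals in (7) diverge. Put $q=\max(p,1)$ and
$$a(t)=\frac{\tau(0)\,(1+t)^{1-q}}{\tau(t)},\qquad S(t)=1+\int_0^ta^2,\qquad\vartheta=\log S .$$
Then $S\to\infty$, while $\int(\dot\vartheta/a)^2=\int\dot S/S^2=1$. As $a$ is nonincreasing, $S\ge(1+t)a^2$, so $\dot\vartheta\le1/(1+t)$. Lemma 1 gives $|\dot a|\le Ca/(1+t)$. Hence $\|\dot x\|\le Ca/(1+t)$, and
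$$\|x(t)-x(\gamma(t))\|\le C\,\frac{\tau(t)a(t)}{1+t}\le C(1+t)^{-p}.\qquad\square$$

The first example shows how slowing defeats learning. The agent keeps fitting the current pattern while its error is carried around the circle, as in the dragging of a quantum state by repeated measurements [12]. The second shows that, for bounded concave $\tau$, the exponent $3/2$ that appears in [1] is exactly critical in the present setting.

We now drop concavity, so that different parts of the loop may slow down at different stages of the agent's life.

**Theorem 3.** *Let $g:[1,\infty)\to(0,\infty)$ be nondecreasing and let $p>3/2$. Every agent learns in every environment of order $p$ whose pseudo-period satisfies $\tau(t)\le g(t)$ for large $t$ if and only if*
$$\int_1^\infty\frac{dt}{t\,g(t)}=\infty. \tag{11}$$
*If (11) fails, there are a kernel machine with a $C^\infty$ feature map on the circle and a smooth exact replay for which some solution has no cluster point in norm. In this example $\dot x$ is bounded, $\tau\le g$ for large $t$, $\tau'>0$ and $\tau'\to0$.*

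**Proof.** Assume (11). Condition (N) holds because $p>3/2$. We have
$$\sum_{n\ge1}\frac1{t_n}\ge\int_{t_1}^\infty\frac{dt}{t\,\tau(t)}=\infty .$$
Since $t_{2k}\ge k\tau_k$, it follows that $\sum1/(k\tau_k)=\infty$.

Let $z$ be admissible. In the spirit of [5, 6], we test all earlier updates against a single late state. For $s\in I_k$, (5) gives $\|A(s)z(t_k)\|\le\nu(s)+\sqrt{\tau_k}\,d_k$. By (N) and (3), for $n<k$,
$$\Big(\int_{I_n}\|A(s)z(t_k)\|^2ds\Big)^{1/2}\le d_n+(1+\tau_k)d_k .$$
Integrating $\dot z=A^*r$, we obtain for $t\in I_N$ and $k>N$
$$|\langle z(t_k)-z(t),z(t_k)\rangle|\le\sum_{n\ge N}d_n^2+k(1+\tau_k)X_k,\qquad X_k:=\frac{d_k}{k}\sum_{n<k}d_n .$$
By Cauchy–Schwarz and the discrete Hardy inequality (12), $\sum X_k<\infty$. Hence $k(1+\tau_k)X_k\to0$ along some sequence $k_l$, which does not depend on $t$. The identity $\|a-b\|^2=2\langle a-b,a\rangle+\|b\|^2-\|a\|^2$ and (5) now give
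$$\limsup_l\|z(t_{k_l})-z(t)\|^2\le3\sum_{n\ge N}d_n^2 .$$
So $z$ is Cauchy, and the agent learns.

If (11) fails, Lemma 3 provides the kernel machine, the environment, and an admissible path $\zeta$ with $\|\zeta\|\to1$ and $\zeta\to0$ weakly. Then $\liminf\|\zeta(t)-v\|\ge1$ for every $v\in\mathcal H$. By Theorem 1, some solution eventually stays within $1/2$ of $\zeta$, and this solution has no cluster point. $\square$

## 5 Conclusions

A realizable least-squares learner tolerates a concave slowing of its environment up to return times of order $\sqrt t$, whatever the number of weights. Condition (7) gives the exact trade-off between slowing and novelty. With infinitely many weights the manner of slowing also matters, since an uneven slowing can destroy convergence just above logarithmic return times. The cumulative loss and the environmental energy stay bounded on both sides of these thresholds, so neither detects the failure. The results concern continuous time and models that are linear in the weights, and we do not have a criterion for each individual non-concave pseudo-period.

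## Appendix A. Estimates for concave pseudo-periods

We use Hardy's inequalities [13]: for nonnegative $d_n$ and $\varphi$,
$$\sum_{k\ge1}\Big(\frac1k\sum_{0\le n<k}d_n\Big)^2\le4\sum_{n\ge0}d_n^2,\qquad\int_0^\infty\Big(\int_t^\infty\varphi\Big)^2dt\le4\int_0^\infty t^2\varphi(t)^2dt. \tag{12}$$
We also use the Abel–Dini theorem: if a positive series $\sum b_j$ diverges and has partial sums $B_j$, then $\sum b_j/B_j$ diverges.

**Lemma 1.** *Let $\tau$ be concave and $\Lambda=\gamma'(0)$.*

*i. The ratios $\tau_{n+1}/\tau_n$ are nonincreasing, and $\Lambda^{-1}\tau_{n+h}/\tau_n\le(\gamma^h)'\le\Lambda\,\tau_{n+h}/\tau_n$ on $I_n$.*

*ii. We have $\tau(\gamma(t))\le\Lambda\tau(t)$, $\ \tau(t)\le C(1+t)$ and $(1+t)\tau'(t)\le C\tau(t)$.*

*iii. If the second integral in (7) is finite, the function (4) is in $L^2$.*

**Proof.** i. The mean of $(\gamma^h)'$ on $I_n$ is $\tau_{n+h}/\tau_n$. Since $\gamma'$ is nonincreasing, the case $h=1$ proves the first claim. For $s,s'\in I_n$, the chain rule gives
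$$\frac{(\gamma^h)'(s)}{(\gamma^h)'(s')}\le\prod_{i=n}^{n+h-1}\frac{\gamma'(t_i)}{\gamma'(t_{i+1})}\le\Lambda ,$$
which proves the second.

ii. We have $\tau(\gamma(t))=\gamma(\gamma(t))-\gamma(t)\le\Lambda\tau(t)$. The other two bounds follow from $\tau'\le\tau'(0)$ and $\tau(t)\ge\tau(0)+t\tau'(t)$.

iii. Let $s_k=\gamma^k(t)$. By ii, on $[s_k,s_{k+1}]$ we have $\tau(s)\le\Lambda(s_{k+1}-s_k)$ and $1+s\le C(1+s_k)$. Therefore
$$\sum_{k\ge0}(1+s_k)^{-p}\le C\int_t^\infty\frac{(1+s)^{-p}}{\tau(s)}\,ds,$$
and (12) applies. $\square$

**Lemma 2.** *Let $\tau_n>0$ be nondecreasing, with $\tau_{n+1}/\tau_n$ nonincreasing and $\sum1/\tau_n=\infty$. If $d_n\ge0$ and $\sum d_n^2<\infty$, then the function $F$ in (8) satisfies $\liminf_{h\to\infty}F(h)=0$.*

**Proof.** Let $b_j=2^j/\tau_{2^j}$ for $j\ge0$. By condensation, $\sum b_j=\infty$. Call $j\ge1$ *good* if $b_j\ge b_{j-1}/2$, and put
$$B_j=b_0+\sum_{i\le j,\ i\text{ good}}b_i .$$
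The indices that are not good contribute at most half of $\sum_{i\le j}b_i$, so $\sum_{i\le j}b_i\le2B_j$. Hence $B_j\to\infty$ and
$$\sum_{n<2^j}\frac1{\tau_n}\le CB_j,\qquad\sum_{j\text{ good}}\frac{b_j}{B_j}=\infty, \tag{13}$$
the latter by the Abel–Dini theorem.

Let $j$ be good and $H=2^j$. Then $\tau_H\le4\tau_{H/2}$, so $\tau_{n+1}/\tau_n\le4^{2/H}$ for all $n\ge H$. For $H\le h<2H$ it follows that
$$\tau_{n+h}\le256\,\tau_n\quad(n\ge H),\qquad\tau_{n+h}\le256\,\tau_H\quad(n<H).$$
Put $D_j=\sum_{H\le n<3H}d_n^2$. For $n<H$, the mean of $d_{n+h}$ over these $h$ is at most $\sqrt{D_j/H}$. By Cauchy–Schwarz and (13),
$$\frac1H\sum_{h=H}^{2H-1}F(h)\le16\sum_{n\ge H}d_n^2+16\sqrt{\frac{\tau_HD_j}{H}}\sum_{n<H}\frac{d_n}{\sqrt{\tau_n}}\le16\sum_{n\ge H}d_n^2+C\sqrt{\frac{D_jB_j}{b_j}} .$$
Since $\sum D_j<\infty$, the divergence in (13) forces $D_jB_j/b_j\to0$ along a sequence of good indices. $\square$

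## Appendix B. A kernel machine whose weights escape

As in [8, 9], we move a unit vector through infinitely many quarter turns. The new difficulty is that the patterns must come from one fixed loop. Every arc of the loop is visited in every cycle, and the time spent on it can never decrease. To reach the threshold (11), a single slow arc has to drive many successive turns, while short arcs erase its side effects.

**Lemma 3.** *If (11) fails, there are a kernel machine and an exact replay with the properties listed in Theorem 3, and an admissible path $\zeta$ such that $\|\zeta(t)\|\to1$ and $\zeta(t)\to0$ weakly.*

**Proof.** *Step 1: the time budget.* For $j\ge1$ let $g_j=\min\{g(2^{2^j}),4^j\}$. Splitting the integral in (11) at the points $2^{2^j}$ shows that $\sum2^j/g_j<\infty$. Define
$$\frac1{\sigma_j}=6\sum_{l\ge j}\frac{(3/2)^{l-j}}{g_l}.$$
Then $\sigma_l\le\frac16(2/3)^{j-l}g_j$ for $l\le j$. This bound and an exchange of sums give
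$$\sum_{l\le j}\sigma_l\le\frac{g_j}2,\qquad\sum_j\frac{2^j}{\sigma_j}\le24\sum_l\frac{2^l}{g_l}<\infty. \tag{14}$$

*Step 2: the planes of rotation.* Let $f,e_1,e_2,\dots$ be an orthonormal basis of $\mathcal H$. Put $K_0=0$ and $K_j=2^j+j$ for $j\ge1$, so that $K_j\equiv j\pmod2$. The sets
$$S_j=\{i:\ K_{j-1}<i<K_{j+1},\ i\equiv j \bmod 2\},\qquad j\ge1,$$
are disjoint and cover all integers $i\ge3$. Let $v_j=\sum_{i\in S_j}2^{-i}e_i$. For $k\in S_j$, define $c_k\in[2^{-k},2^{1-k}]$ and a unit vector $y_k$ by
$$c_ky_k=\sum_{i\in S_j,\ i\ge k}2^{-i}e_i .$$
The vectors $y_k$ and $y_{k+1}$ are orthogonal. Let $\Pi_k$ be their span.

For $k\ge K_3=11$, let $j=j(k)$ be defined by $K_j\le k<K_{j+1}$. Then $2^j\le k\le2^{j+2}$ and $K_{j-2}\ge k/8$. One of $k,k+1$ lies in $S_j$ and the other in $S_{j+1}$. Consequently:

- (a) The projections of $v_j$ and $v_{j+1}$ on $\Pi_k$ are $c_ky_k$ and $c_{k+1}y_{k+1}$, in some order. Every other $v_l$ is orthogonal to $\Pi_k$.
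- (b) The components of $v_{j-1},v_j,v_{j+1}$ orthogonal to $\Pi_k$ are sums of terms $2^{-i}e_i$ with $k/8<i<k$.

*Step 3: the feature map.* Fix $\psi_1,\psi_2\in C_c^\infty(0,1)$ with $\int\psi_1\psi_2'=1$. For $a,b\perp f$, the *petal* $(a,b)$ is the loop
$$s\mapsto f+\psi_1(s)\,a+\psi_2(s)\,b,\qquad0\le s\le1 .$$
We use two families of petals, and give each petal a length $\ell$ and a duration $\sigma$:
$$P_j=(v_j,v_{j+1}),\quad\ell=4^{-j},\quad\sigma=\sigma_j\qquad(j\ge1),$$
$$Q_i=(i^32^{-i}e_i,\,0),\quad\ell=i^{-8},\quad\sigma=i^{-2}\qquad(i\ge1).$$
Enumerate the petals and parametrize them affinely on consecutive intervals of these lengths. If $\ell_*$ is the total length, this defines a map $\phi$ on the circle $\mathbb R/\ell_*\mathbb Z$, which we identify with the unit circle in $\mathbb R^2$.

The map $\phi$ is $C^\infty$, because the sum over all petals of $\ell^{-n}(\|a\|+\|b\|)$ is finite for each $n$. Multiplying $\phi$ by a positive constant does not change the admissible paths, so we may ignore the normalization $\|\phi\|\le1$.

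*Step 4: the environment.* Group the cycles into stages $k=11,12,\dots$. Stage $k$ consists of $2^k$ *idle* cycles followed by
$$N_k=\Big\lceil\frac{\pi}{2c_kc_{k+1}}\Big\rceil\asymp4^k$$
*working* cycles. The petals that are *active* at stage $k$ are the $P_l$ with $l\le j(k)$ and the $Q_i$ with $i<k$.

In each cycle, give each petal a weight $\omega$. If $k$ is the first stage at which the petal is active, then $\omega$ is zero before that stage, increases by $2^{-k}$ in each of its idle cycles, and equals one afterwards. Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on the supports of $\psi_1$ and $\psi_2$.

Let $u\ge0$ be the total distance travelled around $\mathbb R/\ell_*\mathbb Z$. Define the time $t=T(u)$ by $T(0)=0$ and
$$T'(u)=2-e^{-u}+\omega\,\frac{\sigma}{\ell}\,\chi(s),$$
where $\omega,\sigma,\ell,s$ refer to the current petal. Only finitely many weights are nonzero in each cycle, so $T$ is smooth. Set
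$$x(T(u))=u\bmod\ell_*,\qquad\gamma(T(u))=T(u+\ell_*).$$
This is an exact replay, and $\dot x$ is bounded because $T'\ge1$.

Active petals at stage $k$ satisfy $\sigma/\ell\le k^6$. So if $u+\ell_*$ belongs to stage $k$, then
$$0<T'(u+\ell_*)-T'(u)\le e^{-u}+k^62^{-k}.$$
Hence $\tau'>0$ and $\tau'\to0$.

By (14), a cycle of stage $k$ lasts at most $C+g_j/2\le Ck^2$, where $j=j(k)$. Let $t\in I_n$, and suppose that $I_{n+1}$ belongs to stage $k$, with $k$ large. Then $t\ge\ell_*(N_{k-1}-1)\ge2^k\ge2^{2^j}$. Since $g_j\to\infty$,
$$\tau(t)\le\tau_{n+1}\le C+g_j/2\le g_j\le g(t).$$

*Step 5: the path.* Let $\zeta(0)=y_{11}$. We arrange that $\zeta=\pm y_k$ at the start of stage $k$, and that at the start of each cycle of this stage $\zeta$ is a unit vector $\xi\in\Pi_k$.

During idle cycles $\zeta$ is constant. During a working cycle, on a petal $(a,b)$, we set
$$\frac{d\zeta}{ds}=(\alpha\psi_1'+\beta\psi_2')\,\phi$$
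with constants $\alpha,\beta$. The $f$-component of $\zeta$ is then $\alpha\psi_1+\beta\psi_2$, and the net displacement over the petal is $\beta a-\alpha b$. With $j=j(k)$, the constants are chosen as follows.

On $P_j$, consider first $\alpha=-\langle v_j,\xi\rangle$ and $\beta=-\langle v_{j+1},\xi\rangle$, both $O(2^{-k})$. By (a), the $\Pi_k$-component of the displacement is then $c_kc_{k+1}\Omega\xi$, where $\Omega$ is a fixed quarter turn of $\Pi_k$. Let
$$\delta=\frac{\pi}{2N_k}=c_kc_{k+1}+O(16^{-k}).$$
We correct $\alpha$ and $\beta$ by $O(8^{-k})$ so that this component is exactly $(e^{\delta\Omega}-1)\xi$.

On $P_{j-1}$, take $\alpha=0$ and $\beta=-\langle v_j,\xi\rangle$. The displacement is $\beta v_{j-1}$, which is orthogonal to $\Pi_k$.

By (b), these two petals together produce a displacement orthogonal to $\Pi_k$ of the form $\sum_{k/8<i<k}\kappa_ie_i$, with $|\kappa_i|\le C2^{-k-i}$. We cancel it on the petals $Q_i$ with $k/8<i<k$ by taking
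$$\alpha=0,\qquad\beta=-\kappa_i\,2^i\,i^{-3}=O(k^{-3}2^{-k}).$$
On all other petals, $\alpha=\beta=0$.

Each working cycle thus maps $\xi$ to $e^{\delta\Omega}\xi$, and stage $k$ ends at $\pm y_{k+1}$, as required. Within a working cycle,
$$\zeta=\xi+(\alpha\psi_1+\beta\psi_2)f+\rho,\qquad\|\rho\|\le C\sum_{\text{petals}}(|\alpha|+|\beta|)(\|a\|+\|b\|)\le C2^{-9k/8}. \tag{15}$$
Since $\xi$ involves only the $e_i$ with $i\ge k$, it follows that $\|\zeta\|\to1$ and $\zeta\to0$ weakly.

*Step 6: the cost.* In the idle cycles of stage $k$, the control vanishes and $|\langle\phi,\zeta\rangle|\le Ck^32^{-k}$. Together these cycles cost at most $Ck^82^{-k}$.

In a working cycle the control is $r=(\alpha\psi_1'+\beta\psi_2')\,ds/dt$. It is nonzero only on active petals, and only where $dt/ds\ge\sigma$. Each petal therefore contributes at most $C(\alpha^2+\beta^2)/\sigma$ to $\int r^2dt$. Over the whole cycle,
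$$\int r^2dt\le C4^{-k}\Big(\frac1{\sigma_j}+\frac1{\sigma_{j-1}}+k^{-3}\Big).$$

By (15), the prediction error on a petal $(a,b)$ is
$$\langle\phi,\zeta\rangle=(\alpha+\langle a,\xi\rangle)\psi_1+(\beta+\langle b,\xi\rangle)\psi_2+O(2^{-9k/8}).$$
The remainder contributes at most $Ck^22^{-9k/4}$ to the cost of the cycle. By (a) and the choice of the constants, the main term vanishes except in the following cases:

- On $P_j$ it is $O(8^{-k})$, for a time $O(k^2)$.
- On the inactive petal $P_{j+1}$ it is $O(2^{-k})$, for a time at most $2\cdot4^{-j-1}=O(k^{-2})$.
- On the petals $Q_i$ with $i<k$ it is $O(k^{-3}2^{-k})$, for a total time $O(1)$.
- On each inactive petal $Q_i$, $i\ge k$, it is $O(i^32^{-i})$, for a time at most $2i^{-8}$.

Hence $\int\langle\phi,\zeta\rangle^2dt\le Ck^{-2}4^{-k}$ over a working cycle.

There are $O(4^k)$ working cycles, so stage $k$ costs at most $C(k^{-2}+1/\sigma_j+1/\sigma_{j-1})$. Each value of $j$ occurs for $2^j+1$ stages. The total cost is therefore finite by (14), and $\zeta$ is admissible. $\square$
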